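# Sometimes Half the Instances Must Contribute Equally: Limits of Continuous Equivariant Supports in Exponential Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse multiple instance learning (MIL) represents a bag by a few of its instances. The weights are usually required to be continuous and permutation equivariant. We ask how sparse such weights can be on every bag of $N$ distinct points in $\mathbb R^d$. Classical obstructions force a support of size $q(N)$, the largest prime power dividing $N$, which can be logarithmic in $N$. We prove a second obstruction that holds for every $N$: each continuous equivariant rule uses more than $\min\{N/2,\frac1{15}\log_2d\}$ instances on some bag. When $d\ge2^{8N}$, every continuous equivariant score has a bag on which more than half of the instances tie for the maximum. If $d\ge N^{30}$ and $N$ is divisible by a power of two that is at least $q(N)/2$, the optimal support size is $\Theta(\min\{N,q(N)\log d\})$. The proof rests on a finite-dimensional substitute for a homological consequence of the Sullivan conjecture at the prime 2, valid for every finite group.

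## 1 Introduction

A bag label often depends on a small part of the bag, so many MIL methods give most instances zero weight. Hard top-$k$ selection bounds the support but jumps at ties. Entmax is continuous, but its support grows when scores are close.

Kim, Kang, and Seo [1] use entmax to obtain a compact evidence support with a globally $C^1$ proxy. They then weight instances by the mass retained in unbalanced transport. They prove the regularity and observe the sparsity in experiments. Their analysis also meets a topological obstacle, the hairy-ball theorem [1, Remark 11]. This suggests a question about the design goal itself: can any rule guarantee both continuity and sparsity, whatever the embedding dimension?

Duplicate instances must receive equal weights, so we consider only bags of distinct instances. A scorer that treats instances separately still has ties on its level sets. A scorer that sees the whole bag could try to break them. We therefore allow every continuous equivariant rule.

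We show that no such rule can always discard half of the instances once the dimension is exponential in the bag size. Below that threshold, the forced support grows at least logarithmically with the dimension.

**Contributions.**

- We prove a Borsuk–Ulam theorem for every bag size. In exponential dimension, each continuous equivariant score has a bag where more than half of the instances share the maximum (Theorem 1).
- We determine the order of the optimal support size when $d\ge N^{30}$ and the 2-part of $N$ is at least $q(N)/2$. This includes all sizes $N=\operatorname{lcm}(1,\dots,n)$ (Corollary 2).
- We give an explicit connectivity beyond which a homological obstruction on fixed sets of commuting involutions rules out equivariant maps, for any finite group (Theorem 2).

## 2 Related Work

**Sparse and continuous selection.** Sparsemax and entmax produce continuous weights with exact zeros [2, 3]. Dym, Lawrence, and Siegel [4] prove topological limits for the related problem of continuous canonicalization.

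**Prime-power obstructions.** If $N$ is a prime power, every continuous equivariant score is constant across the instances of some planar bag. This goes back to Vassiliev [5]; see [6, Theorem 1.2]. Replacing each of $q(N)$ points by a small cluster of $N/q(N)$ points gives the support bound $q(N)$ for all $N$. We know of no published lower bound of larger order.

In the other direction, Avvakumov and Kudrya [7] show that a tie among all $N$ instances can be avoided in every finite dimension, unless $N$ is a prime power or twice one. The genus of the related problem of ordering all instances was recently determined through Sylow subgroups [8]. Our bound cannot come from a single Sylow subgroup, because each of them fixes a weight vector with support at most $q(N)$.

**Homotopy fixed points.** The Sullivan conjecture, proved in [9–11], identifies the fixed points and homotopy fixed points of a $p$-group on a finite complex after completion. Assembling this information over many subgroups is a method of Jackowski, McClure, and Oliver [12]. We follow that strategy, but those results concern infinite-dimensional sources and state no dimension bound.

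Our replacement uses the Tate diagonal of Nikolaus and Scholze [13]. The use of iterated Frobenius maps to recover unstable information is inspired by Yuan [14]. Lemma 2 makes a height-lowering computation of Ando, Morava, and Sadofsky [15] quantitative. Appendix D.3 uses a weighted form of the standard Koszul model for derived de Rham cohomology [16].

## 3 Continuous Sparse Supports for MIL

### 3.1 Problem Setup

Let $\mathrm{Conf}_N(\mathbb R^d)$ be the space of ordered bags of $N$ distinct points. The symmetric group $S_N$ permutes the instances.

An *influence rule* on an $S_N$-space $X$ is a continuous equivariant map $s:X\to\mathbb R^N$. A *support rule* is an influence rule with values in the probability simplex. We write $k^*(N,d)$ for the least $k$ such that some support rule on $\mathrm{Conf}_N(\mathbb R^d)$ has at most $k$ nonzero weights on every bag.

Let $Y_k(N)$ be the set of probability vectors with at most $k$ nonzero entries. We triangulate it by chains of nonempty subsets of $[N]$ of size at most $k$.

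**Lemma 1 (Supports and ties).** *For $1\le k<N$, an equivariant map $X\to Y_k(N)$ exists if and only if some influence rule on $X$ never has more than $k$ maximal coordinates.*

*Proof.* A map to $Y_k(N)$ is such a rule. Conversely, let $s_{(k+1)}$ be the $(k+1)$-st largest coordinate, and normalize the nonzero vector $(s-s_{(k+1)})_+$. □

### 3.2 Forced Ties

**Theorem 1 (Forced ties at every bag size).** *Write $N=2^am$ with integers $a\ge0$ and $m\ge1$. Let $K$ be an integer with $0\le K\le m/2$, and let $X$ be a $(2^{15(a+K)}-2)$-connected $S_N$-space. Then every influence rule on $X$ has a point at which at least $2^a(K+1)$ coordinates equal the maximum.*

The space $\mathrm{Conf}_N(\mathbb R^d)$ is $(d-2)$-connected [20], which gives the following.

**Corollary 1 (Support lower bounds).** *Let $N,d\ge2$.*

*(i) We have $k^*(N,d)>\min\{N/2,\frac1{15}\log_2d\}$.*

*(ii) If $2^a$ is the largest power of two dividing $N$ and $d\ge2^{8N}$, then $k^*(N,d)\ge(N+2^a)/2$.*

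*Proof.* For (i), take $a=0$ and let $K$ be the integer part of the minimum. For (ii), take $K=(m-1)/2$ and note that $a+K\le N/2$. □

Near-duplicate instances are not the cause. The space of orthonormal bags is $(d-N-1)$-connected, so the same bounds hold there with $d-N$ in place of $d$. Theorem 1 applies to attention logits, entmax weights, and retained transport masses whenever they depend continuously and equivariantly on the bag.

## 4 From Symmetry to Forced Ties

No permutation other than the identity fixes a bag of distinct instances. The proof shows that, in high dimension, a rule must nevertheless behave homologically as if symmetric bags were present.

### 4.1 Fixed Sets Define the Obstruction

Let a finite group $G$ act on a finite simplicial set $Y$. Let $\mathcal P_j$ be the poset of tuples $g=(g_s)_{s\in I}$, where $I\subseteq[j]$ and the $g_s\in G$ commute and satisfy $g_s^2=1$. We call the indices *slots*, and write $g\le g'$ when $g'$ extends $g$. The common fixed set $Y^g$ shrinks as $g$ grows.

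Define the complex

$$\mathcal T_j(Y)=\bigoplus_{\sigma=(g^0<\dots<g^i)}\sigma\otimes C^*(Y^{g^0};\mathbb Z),\qquad \partial(\sigma\otimes\alpha)=\partial\sigma\otimes\alpha+(-1)^i\sigma\otimes\delta\alpha .$$

Here an $l$-cochain on an $i$-simplex has degree $i-l$, and $\alpha$ is restricted when $g^0$ is deleted. This is the homotopy colimit of the cochain complexes of the fixed sets.

The constant cochain $1$ at the empty tuple defines a class $[1]\in H_0(\mathcal T_j(Y))$. The constant cochain at any other tuple represents the same class.

### 4.2 Frobenius Maps Determine How Much Dimension Suffices

**Theorem 2 (Finite-dimensional fixed-set obstruction).** *Let $G$ be a finite group and $Y$ a finite $G$-simplicial set of dimension at most $e$. Suppose $D[1]=0$ in $H_0(\mathcal T_j(Y))$ for some positive integers $j$ and $D$. Put*

$$r=\operatorname{ord}_2(D)+(e+3)^2,\qquad c=2^j(4jr+e+4).$$

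*Then no $c$-connected $G$-space admits a $G$-map to $Y$.*

Each slot uses one Frobenius map, which squares its argument. With $j$ slots, only products of length at most $2^j$ are needed. These depend on a finite skeleton of the source. Appendix C gives the proof.

### 4.3 A Taylor Polynomial Determines How Many Instances Tie

**Proposition 1 (The obstruction up to half the bag).** *Let $K\ge1$ and $M\ge2K$, and let $2^L$ be the least power of two exceeding $K$. For $S_M$ acting on $Y_K(M)$ and some $j\le M+L$, the class $[1]$ is annihilated by*

$$D=2^{LK}(K!)^2M!.$$

Commuting involutions group instances into blocks of sizes $1,2,4,\dots$. Represent a block of size $2^\ell$ by a variable $x_\ell$. The required cycle comes from a Taylor polynomial of $x_L^{M/2^L}$ in the differences $x_{\ell+1}-x_\ell^2$. It contains no negative power of $x_0$ when $M\ge2K$, which is the source of the factor one half. Appendix D gives the proof.

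### 4.4 Summary

Too few ties would give an equivariant map to a skeleton of the simplex. Proposition 1 finds an obstruction on the fixed sets of that skeleton. Theorem 2 shows that it already applies at finite connectivity. Appendix D.4 combines these steps.

## 5 Evaluation of the Bound

### 5.1 Dependence on Bag Size

Table 1 compares the two lower bounds. The first three sizes are bag lengths used in [1].

Table 1: Lower bounds on $k^*(N,d)$. The last row requires $d\ge2^{8N}$.

| Bag size $N$ | 30 | 31 | 100 | 2520 | 720720 |
|---|---|---|---|---|---|
| Classical bound $q(N)$ | 5 | 31 | 25 | 9 | 16 |
| Corollary 1(ii) | 16 | 16 | 52 | 1264 | 360368 |

### 5.2 Dependence on Dimension

A routine transfer argument, included in Appendix E only to calibrate Theorem 1, gives

$$k^*(N,d)\le3+q(N)\lceil\log_2(dN)\rceil. \tag{1}$$

**Corollary 2 (Sharp order).** *Let $N\ge2$ be divisible by $2^a\ge q(N)/2$, and let $d\ge N^{30}$. Then*

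$$\tfrac1{60}\min\{N,q(N)\log_2d\}\le k^*(N,d)\le2\min\{N,q(N)\log_2d\}.$$

*Proof.* Use Theorem 1 with $K=\lfloor\min\{m/2,\frac1{30}\log_2d\}\rfloor$. This is allowed because $15a\le\frac12\log_2d$. The upper bound follows from (1) and $k^*\le N$. □

For these sizes, the logarithmic dependence on $d$ is therefore optimal up to a constant, all the way to linear support.

## 6 Conclusion

Continuity and permutation symmetry limit how sparse an evidence support can be, even when all instances are well separated. In sufficiently high dimension, no continuous equivariant rule can promise to discard half of every bag. A stronger guarantee must restrict the bags or the dimension, or relax one of the two requirements.

## 7 Limitations

The dimension thresholds are exponential, so Theorem 1 gives no information at an embedding dimension such as 512. It concerns the worst bag and does not contradict the sparsity observed in [1]. We do not determine the limit of $k^*(N,d)$ exactly for general $N$. Below the threshold of Corollary 1(ii), matching orders are proved only under the hypotheses of Corollary 2. Theorem 2 makes one homological consequence of the Sullivan conjecture effective at the prime 2. It is not an effective form of the full conjecture.

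## A Appendix Roadmap and Scope

### A.1 Standing conventions

Appendices B and C use the $\infty$-category of spectra, with sphere $\mathbb S$. Group actions on spectra are homotopy coherent. A spectrum is *$n$-truncated* if its homotopy vanishes above degree $n$, and *$n$-connective* if it vanishes below degree $n$. We write $A^Z$ for the spectrum of maps from $Z_+$ to $A$, and $TA=A^{tC_2}$ for the Tate construction. The action is trivial unless one is specified.

### A.2 Main–appendix correspondence

Appendices B and C prove Theorem 2. Appendices D.1–D.3 are elementary and prove Proposition 1. Appendix D.4 proves Theorem 1, and Appendix E proves (1).

## B Mathematical Prerequisites

### B.1 Cited facts

**(F1) Tate diagonal** [13, Theorem I.3.1, Proposition III.3.1, Lemma IV.3.1]. The functor $T$ is exact, lax symmetric monoidal, and zero on induced objects. There is a natural lax symmetric monoidal map $A\to(A\otimes A)^{tC_2}$. On a suspension spectrum, it is induced by the diagonal of the space.

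**(F2) Complex cobordism** [15, 17, 18]. Let $v_s\in MU_{2(2^s-1)}$ be the coefficient of $x^{2^s}$ in the 2-series $[2](x)$, so that $v_0=2$.

- All coefficients of $[2](x)$ lie in $(v_0,v_1,\dots)$. Modulo $(v_0,\dots,v_{l-1})$, the series begins with $v_lx^{2^l}$.
- There is an $MU$-module quotient $E$ of $MU_{(2)}$ with $E_*=\mathbb Z_{(2)}[v_1,\dots,v_j]$ and $v_s=0$ for $s>j$.
- If $F$ is an $MU$-module and $F_*$ has no 2-torsion, then $\pi_*TF=F_*((x))/[2](x)$, using graded Laurent series. This is the Gysin sequence of $BC_2\to BS^1$ with $x$ inverted.

**(F3) Exponents** [19]. The 2-primary torsion of $\pi_*S^{2l+1}$ is annihilated by $4^l$. Hence, for $i\ge1$, the 2-primary part of the finite group $\pi_i\mathbb S$ is annihilated by $2^{i+2}$.

### B.2 Order of the unit after truncation

**Lemma 2 (Truncation retains 2-adic precision).** *Let $j,r\ge1$ and $n\ge(jr+1)2^{j+2}$. Every integer that annihilates the unit of $\pi_0T^j(\tau_{\le n}\mathbb S)$ is divisible by $2^r$.*

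*Proof. Step 1: compute before truncation.* Put $A_0=E_*$ and $A_{i+1}=A_i((x))/[2](x)$. We claim that, for $h=j-i$, the sequence $v_0,\dots,v_h$ is regular in $A_i$ and generates a proper ideal $J_i$ containing every $v_s$. This holds for $i=0$.

Assume the claim for some $i<j$. The sequence remains regular in $A_i((x))$. For $l\le h$, the series $[2](x)$ is a non-zero-divisor modulo $(v_0,\dots,v_{l-1})$, because its lowest coefficient is $v_l$.

In any commutative ring, if $u$ is a non-zero-divisor and $f$ is one modulo $u$, then $u$ is one modulo $f$. Applying this for $l=0,\dots,h-1$ shows that $v_0,\dots,v_{h-1}$ is regular in $A_{i+1}$.

Modulo these elements, every coefficient of $[2](x)$ is a multiple of $v_h$, and the lowest equals $v_h$. So $[2](x)$ is $v_h$ times a unit, and

$$(v_0,\dots,v_{h-1},[2](x))=J_iA_i((x)).$$

This proves the claim.

By (F2), $\pi_*T^jE=A_j$. In this ring, $2$ is a non-zero-divisor and a non-unit, and it divides every $v_s$. Put $F=E/2^r$. Then $\pi_*T^jF=A_j/2^r$, the unit has order $2^r$, and each $v_s^r$ acts as zero.

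*Step 2: pass to a bounded spectrum.* Define

$$F(b)=F\otimes_{MU}MU/v_1^b\otimes_{MU}\cdots\otimes_{MU}MU/v_j^b .$$

Its homotopy is $(\mathbb Z/2^r)[v_1,\dots,v_j]/(v_1^b,\dots,v_j^b)$, so it is $b2^{j+2}$-truncated.

The cofiber $Q(b)$ of $F\to F(b)$ has a filtration with $j$ layers. Layer $l$ is a sum of suspensions of $F$, indexed by the $l$-element sets $S\subseteq[j]$. The natural map $F(b+r)\to F(b)$ is the identity on $F$ and multiplies the summand $S$ by $\prod_{s\in S}v_s^r$.

After applying $T^j$, this map is zero on the homotopy of every layer. A composite of $j$ such maps, $Q(jr+1)\to Q(1)$, is therefore zero on $\pi_*T^j$. The connecting map $\pi_1T^jQ(jr+1)\to\pi_0T^jF$ factors through this composite, so it vanishes. Thus the unit still has order $2^r$ in $\pi_0T^jF(jr+1)$.

Finally, $\mathbb S\to F(jr+1)$ factors through $\tau_{\le n}\mathbb S$. □

## C Fixed-Set Obstruction Theory

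This section proves Theorem 2. Suppose that a $c$-connected $G$-space maps equivariantly to $Y$. Put

$$n=(jr+1)2^{j+2},\qquad R=\tau_{\le n}\mathbb S,$$

so that $c=n+e2^j$.

Let $\Pi=\{0,t,t^2,\dots,t^{2^j}\}$ be the pointed commutative semigroup in which higher powers of $t$ are zero. Then

$$B=R\otimes\Sigma^\infty\Pi=\bigoplus_{b=1}^{2^j}Rt^b$$

is a nonunital $E_\infty$-ring, graded by $b$. Let $G$ act trivially on $B$.

### C.1 A multiplicative retraction

**Lemma 3 (Finite connectivity gives a retraction).** *The map $B\to B^Y$ has a $G$-equivariant retraction of nonunital $E_\infty$-rings.*

*Proof.* Let $\mathcal Z$ be the space of graded retractions, with no equivariance required. It carries a $G$-action, and evaluation gives an equivariant map $Y\to\mathcal Z$.

Call a positively graded spectrum *admissible* if its piece of grade $b$ is $(-be)$-connective. Both $B$ and $B^Y$ are admissible. The free algebra functor $A\mapsto\bigoplus_{i\ge1}(A^{\otimes i})_{hS_i}$ preserves admissibility.

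The target $B$ is $n$-truncated and vanishes above grade $2^j$. So the space of graded spectrum maps from an admissible spectrum to $B$ is $c$-truncated. By the bar resolution, the space of algebra maps from an admissible algebra to $B$ is a limit of such spaces. Hence $\mathcal Z$, a fiber of a map between two of these spaces, is $c$-truncated.

The $(c+1)$-skeleton of $EG$ maps equivariantly to every $c$-connected $G$-space, and therefore to $\mathcal Z$. The obstructions to extending this map over $EG$ lie in $\pi_i\mathcal Z$ for $i>c$, and these groups vanish. The resulting homotopy fixed point is an equivariant retraction. We now forget its grading. □

### C.2 Passage to fixed sets

For an $E_\infty$-ring $A$ with a $C_2$-action, the induced $E_\infty$-ring is $A\otimes A$. Its counit $A\otimes A\to A$ is equivariant. Together with (F1), this gives a natural ring map

$$\nu:A\longrightarrow(A\otimes A)^{tC_2}\longrightarrow TA .$$

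For nonunital $A$, apply this to $\mathbb S\oplus A\to\mathbb S$ and take fibers. For a trivial action, $\nu$ is the Tate-valued Frobenius.

If $Z$ is a finite $C_2$-simplicial set, evaluation at fixed points gives a natural map

$$T(A^Z)\longrightarrow(TA)^{Z^{C_2}}. \tag{2}$$

It is an equivalence, because $T$ is exact and kills the free cells. Apply naturality of $\nu$ to the same evaluation maps. This shows that (2) identifies $\nu_{A^Z}$, naturally in $A$ and $Z$, with restriction to $Z^{C_2}$ followed by $\nu_A$.

**Lemma 4 (Compatible retractions on fixed sets).** *There is a cube of rings $I\mapsto B_I=T^{|I|}B$, indexed by $I\subseteq[j]$, whose long diagonal is $\nu^j$. For $g\in\mathcal P_j$ with slot set $I$, the map $B_I\to B_I^{Y^g}$ has a retraction, coherently natural in $g$.*

*Proof.* For an $\infty$-category $\mathcal D$, let

$$\mathcal D^\flat=\mathcal D\sqcup_{\mathcal D^{BC_2}\times\{0\}}\big(\mathcal D^{BC_2}\times[1]\big)$$

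be the mapping cylinder of the functor that forgets the action. Its objects are objects of $\mathcal D$, with or without an action. Any functor $\mu:\mathcal D^\flat\to\mathcal D$ can be iterated by

$$\mu^{(i)}=\mu\circ(\mu^{(i-1)})^\flat:\mathcal D^{\flat\cdots\flat}\to\mathcal D .$$

On nonunital $E_\infty$-rings, define $\mu$ by the identity, $T$, and $\nu$. On the opposite of the ordinary category of finite simplicial sets, define it by the identity, fixed points, and their inclusion. By (2), the functor $(A,Z)\mapsto A^Z$ commutes with $\mu$. It therefore commutes with $\mu^{(j)}$.

The objects of the $j$-fold cylinder of $BG$ are the partial commuting tuples. Its morphisms given by the identity element of $G$ form $\mathcal P_j$.

Lemma 3 provides a functor from $BG$ to retraction diagrams $B\to B^Y\to B$. Apply $\mu^{(j)}$ pointwise and restrict to $\mathcal P_j$. The middle term becomes $B_I^{Y^g}$. The action on $B$ is trivial, so the outer terms factor through the $j$-fold cylinder of a point, which is the cube. □

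### C.3 Proof of Theorem 2

Let $W=\operatorname{colim}_{g\in\mathcal P_j}\mathbb S^{Y^g}$, and let $u:\mathbb S\to\mathbb S^Y\to W$ come from the empty tuple. The spectrum $W$ is $(-e)$-connective. Its homology is that of $\mathcal T_j(Y)$, and $u$ has Hurewicz image $[1]$.

The kernel of $\pi_0W\to H_0W$ is filtered by subquotients of $H_{-i}(W;\pi_i\mathbb S)$ for $1\le i\le e$. By (F3) and the hypothesis, $u$ is annihilated by a positive integer $D'$ with

$$\operatorname{ord}_2(D')\le\operatorname{ord}_2(D)+\sum_{i=1}^e(i+2)<r .$$

Lemma 4 gives compatible maps

$$\mathbb S^{Y^g}\xrightarrow{\ t\ }B^{Y^g}\longrightarrow B_I^{Y^g}\longrightarrow B_I\longrightarrow T^jB .$$

They define a map $W\to T^jB$ that sends $u$ to $\nu^j(t)$.

Since $\Pi$ is finite, $T^iB=T^iR\otimes\Sigma^\infty\Pi$. By the last statement of (F1), $\nu(1\cdot t^b)=1\cdot t^{2b}$. Thus $\nu^j(t)$ is the unit in the summand $T^jR\cdot t^{2^j}$. It follows that $D'$ annihilates the unit of $\pi_0T^jR$, which contradicts Lemma 2. □

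## D The Obstruction for Sparse Supports

In D.1–D.3, let $K,M,L$ be as in Proposition 1, and put $Y=Y_K(M)$.

### D.1 The complex of merges

A *block of level $\ell$*, for $0\le\ell\le L$, is a set with a free transitive action of $\mathbb F_2^\ell$. Number the generators $0,\dots,\ell-1$, and let the remaining generators of $\mathbb F_2^L$ act trivially.

A *merge of level $\ell<L$* is a block of level $\ell+1$ regarded as an edge. Its initial, or *split*, state is the pair of level-$\ell$ blocks obtained by forgetting generator $\ell$. Its final, or *fused*, state is the block itself.

A *cube* is a partition of $[M]$ into blocks and merges. Its dimension is the number of merges, and its faces arise by splitting or fusing them. These cubes form a complex $\mathcal K$.

Each vertex $v$ defines commuting involutions $g_0(v),\dots,g_{L-1}(v)\in S_M$, possibly trivial. The *bottom blocks* of a cube $\sigma$ are obtained by splitting all its merges. Let $Y^\sigma\subseteq Y$ consist of the weights that are constant on each bottom block. If $\tau$ is a face of $\sigma$, then $Y^\tau\subseteq Y^\sigma$.

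Define $\mathcal T(\mathcal K)=\bigoplus_\sigma\sigma\otimes C^*(Y^\sigma;\mathbb Z)$, with differential as in Section 4.1.

**Lemma 5 (Merges need linearly many slots).** *For some $j\le M+L$, there is a chain map $\mathcal T(\mathcal K)\to\mathcal T_j(Y)$ that sends $v\otimes1$ to a representative of $[1]$ for every vertex $v$.*

*Proof.* Use slots $(\ell,i)$ with $0\le\ell<L$ and $0\le i\le\lfloor M/2^{\ell+1}\rfloor$. There are at most $M+L$ of them.

For a cube $\sigma$, let $\Gamma(\sigma)$ consist of the tuples that fill at least one slot of each level and whose level-$\ell$ entries lie in

$$\{g_\ell(v):v\text{ a vertex of }\sigma\}.$$

On each piece of $\sigma$, such an entry acts either trivially or as generator $\ell$ of the fused state. So the entries commute, and $\Gamma(\sigma)\subseteq\mathcal P_j$. Each bottom block lies in one orbit of the tuple, so $Y^g\subseteq Y^\sigma$ for $g\in\Gamma(\sigma)$. The space $|\Gamma(\sigma)|$ is a product over $\ell$ of joins, with one join factor per slot.

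Write $\sigma=\prod_\ell\sigma_\ell$, grouping the merges by level. The element $g_\ell(v)$ depends only on the $\sigma_\ell$-coordinate of $v$. Map the barycentric subdivision of $\sigma_\ell$ simplicially to the $\ell$-th join as follows. The barycenter of an $i$-dimensional face goes to the value of $g_\ell$ at its fully fused vertex, placed in slot $(\ell,i)$.

The products of these maps agree on common faces. They define $\varphi:|\mathcal K|\to|\mathcal P_j|$ with $\varphi(\sigma)\subseteq|\Gamma(\sigma)|$. Make $\varphi$ cellular by induction over the cubes, preserving these inclusions. Then $\sigma\otimes\alpha\mapsto\varphi_*(\sigma)\otimes\alpha$, with $\alpha$ restricted, is the required chain map. □

### D.2 An algebra of cubes and cochains

For a cube $\sigma$ on any finite set, let $\Lambda_\sigma$ be the rational exterior algebra on symbols $w_U$ of degree $-1$, one for each bottom block $U$. Put $\mathbf 1=\sum_Uw_U$. On a face that fuses $U$ and $U'$, send both symbols to $\frac12w_{U\cup U'}$.

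For a finite set $S$, define

$$\mathcal C(S)=\bigoplus_{\sigma\text{ on }S}\sigma\otimes\Lambda_\sigma,\qquad\partial(\sigma\otimes\alpha)=\partial\sigma\otimes\alpha+(-1)^{\dim\sigma}\sigma\otimes(\mathbf 1\wedge\alpha).$$

The *cost* of $\sigma\otimes w_{U_0}\wedge\dots\wedge w_{U_l}$ is $\sum_i|U_i|$. The differential does not lower cost.

**Evaluation as cochains.** Take $S=[M]$. A simplex of $Y^\sigma$ is a chain $S_0\subsetneq\dots\subsetneq S_l$ of nonempty unions of bottom blocks, with $|S_l|\le K$. Set

$$(w_{U_0}\wedge\dots\wedge w_{U_l})(S_0,\dots,S_l)=\det\left(\frac{|U_i\cap S_{i'}|}{|S_{i'}|}\right)_{i,i'}. \tag{3}$$

This rule is compatible with restriction to faces of $\sigma$, and it has three further properties.

- It sends $\mathbf 1$ to the constant cochain and $\mathbf 1\wedge\alpha$ to $\delta\alpha$, by expansion along a row of ones.
- It kills terms of cost greater than $K$, because some $U_i$ then misses $S_l$.
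- Its denominators divide $K!$, because the sizes $|S_i|$ are distinct.

**Multiplication.** Products of cubes and exterior products give chain maps $\mathcal C(S)\otimes\mathcal C(S')\to\mathcal C(S\sqcup S')$, since $\mathbf 1$ is additive under disjoint union. The coinvariants $\bigoplus_b\mathcal C([b])_{S_b}$ therefore form a graded-commutative differential algebra. We call $b$ the *size*.

Let $x_\ell$ and $u_\ell$ be the classes of a block and of a merge of level $\ell$. Let $y_\ell$ and $f_\ell$ be the same two cubes tensored with $\mathbf 1$. Then

$$\partial x_\ell=y_\ell,\qquad\partial u_\ell=x_{\ell+1}-x_\ell^2-f_\ell,\qquad\partial f_\ell=y_{\ell+1}-2x_\ell y_\ell. \tag{4}$$

| | $x_\ell$ | $y_\ell$ | $u_\ell$ | $f_\ell$ |
|---|---|---|---|---|
| Degree | $0$ | $-1$ | $1$ | $0$ |
| Size | $2^\ell$ | $2^\ell$ | $2^{\ell+1}$ | $2^{\ell+1}$ |
| Cost | $0$ | $2^\ell$ | $0$ | $2^\ell$ |

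Let $\mathcal A=\mathbb Z[x,f]\otimes\Lambda(y,u)$ be the algebra on these symbols with differential (4). It maps to the coinvariant algebra. Let $\mathcal F\subset\mathcal A$ be the differential ideal spanned by the monomials of cost greater than $K$. Let $\epsilon:\mathcal A\to\mathbb Z$ send every $x_\ell$ to $1$ and the other generators to $0$.

### D.3 The Taylor cycle

**Lemma 6 (A cycle with nonzero augmentation).** *The complex $\mathcal A/\mathcal F$ has a cycle $z$ of degree $0$ and size $M$ with $\epsilon(z)=2^{LK}K!$.*

*Proof. Step 1: remove the variables $u_\ell$.* Replace the polynomial generators $x_{\ell+1}$ by $s_\ell=\partial u_\ell$. The ideal $\mathcal F$ is generated by monomials in $f$ and $y$, so

$$\mathcal A/\mathcal F=\mathbb Z[s]\otimes\Lambda(u)\otimes\big(\mathbb Z[x_0,f]\otimes\Lambda(y)\big)/(\text{cost}>K).$$

Filter the differential ideal $(u,s)$ by the number of factors $y$. This filtration is finite. On its graded pieces the differential is just $u_\ell\mapsto s_\ell$, which is acyclic by the Koszul resolution. Hence every cycle of $\Omega/\mathcal F$ lifts to $\mathcal A/\mathcal F$, where $\Omega=\mathcal A/(u,s)$. The lift can be taken with the same degree and size, and it has the same value of $\epsilon$.

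The algebra $\Omega$ is the de Rham complex of $\mathbb Z[x_0,\dots,x_L]$, with $f_\ell=x_{\ell+1}-x_\ell^2$.

*Step 2: expand a fractional power.* In $\mathbb Q[x_0^{\pm1}][[f]]$, write $x_L=x_0^{2^L}(1+\eta)$. Here $\eta$ has integer coefficients and vanishes at $f=0$. By homogeneity,

$$\psi:=x_0^M(1+\eta)^{M/2^L}=\sum_{\beta}c_\beta\,x_0^{M-2|\beta|}f^\beta,\qquad|\beta|=\sum_\ell2^\ell\beta_\ell,\qquad c_0=1 .$$

Its differential is $\partial\psi=(M/2^L)\,\psi\,x_L^{-1}y_L$. Every term of this expression has cost at least $2^L>K$.

Let $\phi$ be the sum of the terms of $\psi$ with $|\beta|\le K$. It is a polynomial because $M\ge2K$. All terms of $\psi-\phi$ have cost greater than $K$, and $\partial$ does not lower cost. Thus all terms of $\partial\phi$ have cost greater than $K$.

Only the powers $\eta^i$ with $i\le K$ contribute to $\phi$. So $2^{LK}K!\,\phi$ has integer coefficients and is a cycle in $\Omega/\mathcal F$. Since $\epsilon(\phi)=1$, Step 1 completes the proof. □

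*Proof of Proposition 1.* Map a representative of $z$ to the coinvariants and sum over $S_M$. This gives $\tilde z\in\mathcal C([M])$, of degree $0$ and with integer coefficients, whose differential has cost greater than $K$.

Write $\tilde z=z^0+z^+$, where $z^0$ has exterior degree zero. Then $z^0$ is a combination of vertices whose coefficients sum to $M!\,\epsilon(z)$. Under (3), $K!\,z^+$ becomes an integral element of degree $1$ in $\mathcal T(\mathcal K)$, and

$$\partial(K!\,z^+)=-K!\,z^0\otimes1 .$$

Lemma 5 now gives $K!\,M!\,\epsilon(z)\,[1]=0$. □

### D.4 Proof of Theorem 1

Put $b=a+K$ and $k=2^a(K+1)-1$. The case $b=0$ is trivial. Otherwise, by Lemma 1, it suffices to exclude an equivariant map $X\to Y_k(N)$.

If $K=0$, let $\mathbb F_2^a$ act freely on $[N]$. Its fixed set in $Y_k(N)$ is empty. Hence $[1]=0$ with $j=a$, and we take $D=1$.

If $K\ge1$, let $2^L$ be the least power of two exceeding $K$. Then $2^L\le2K$ and $L\le K$. Let $M$ be the least integer with $M\ge2K$ and $M\equiv m\pmod{2^L}$. It satisfies $M\le m$ and $M<4K$. Identify

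$$[N]=\big(\mathbb F_2^a\times[M]\big)\sqcup\big(\mathbb F_2^{a+L}\times[(m-M)/2^L]\big).$$

Let $h$ be the tuple of $a+L$ coordinate translations, with the last $L$ acting trivially on the first part. The orbits in the second part have more than $k$ elements. Thus $Y_k(N)^h=Y_K(M)$, compatibly with the action of $S_M$, which commutes with $h$.

The map $g\mapsto(h,g)$ induces a map of the complexes $\mathcal T$ that preserves $[1]$. Proposition 1 therefore gives $D[1]=0$ for $Y_k(N)$, with

$$j\le a+M+2L\le6b,\qquad\operatorname{ord}_2(D)\le LK+2K+M\le K^2+6K .$$

In both cases, apply Theorem 2 with $e=k-1\le2^b-2$. Its parameters satisfy

$$r\le K^2+6K+(2^b+1)^2\le4^{b+1},\qquad c\le2^{6b}\cdot97\,b\,4^b\le2^{15b}-2 .$$

Hence no equivariant map $X\to Y_k(N)$ exists. □

## E The Calibrating Upper Bound

We prove (1). Write $q=q(N)$. Let $E_k$ be the bundle with fiber $Y_k(N)$ over the $dN$-dimensional manifold $\mathrm{Conf}_N(\mathbb R^d)/S_N$. Its sections are the support rules with at most $k$ nonzero weights. Truncations below are fiberwise.

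We claim that a section of $\tau_{\le n}E_k$, for $n\ge1$, yields a section of $\tau_{\le2n}E_{k+q}$. Push the given section into $\tau_{\le n}E_{k+q}$. Let $F$ be the fiberwise homotopy fiber of $E_{k+q}$ over it. The fibers of $F$ are $n$-connected.

For $1\le i\le q$, pass to the covering whose points are bags with a marked $i$-element subset. The straight-line homotopy to the uniform weights on that subset contracts $E_k$ inside $E_{k+q}$. So $F$ has a section over this covering. Its transfer is a fiberwise stable map $\mathbb S\to\Sigma^\infty_+F$ whose composite with the collapse to $\mathbb S$ has degree $\binom Ni$.

These degrees have greatest common divisor one, by Lucas's theorem. An integer combination has degree one, so its composite with the collapse is invertible. Hence the collapse has a stable section.

The fiber of $\Omega^\infty\Sigma^\infty_+F\to\Omega^\infty\mathbb S$ over $1$ has the same $2n$-truncation as $F$, by Freudenthal's theorem. Thus $\tau_{\le2n}F$ has a section, which proves the claim.

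Start with $k=3$ and $n=1$, using that $Y_3(N)$ is simply connected. After $\lceil\log_2(dN)\rceil$ steps, $n$ is at least the dimension of the base. The section then lifts to the untruncated bundle. □
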